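# Posterior Sampling Under Uncertain Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case Bayesian regret of posterior sampling in $d$-dimensional linear bandits whose sparsity $\|\theta\|_0$ is random. Russo and Van Roy state a bound of $\tilde O(\mathbb E\sqrt{\|\theta\|_0dT})$. We show that this bound is false, even with a correct prior and a fixed finite action set. Up to logarithmic factors, the true rate is $\sqrt{\mathbb E[\|\theta\|_0]\,dT}$, which can be larger by a factor of $d^{1/4}$. We give two constructions. The first uses independent Gaussian noise and attains this rate for sparsity up to $d^{1/3}$. The second uses bounded, history-dependent noise and attains it for sparsity up to $d$. In both, a simple policy meets the stated bound, so the loss is due to posterior sampling itself.

## 1. Introduction.

An agent repeatedly selects a vector in $\mathbb R^d$ and earns a noisy reward whose mean is the inner product of that vector with an unknown parameter $\theta$. She expects few features to matter but is unsure how many. Posterior sampling, or Thompson sampling, appears well suited to her situation. She can place a prior on the number $\|\theta\|_0$ of nonzero coefficients and leave the rest to Bayes' rule.

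Russo and Van Roy [13, Proposition 3] state a guarantee of this kind. For every prior on a bounded parameter set,
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})=\tilde O\Big(\mathbb E\sqrt{\|\theta\|_0\,dT}\Big).\tag{1}$$
According to (1), the agent enjoys the same guarantee as if she had been told the sparsity in advance.

We show that (1) fails, and that the best possible replacement is
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})=\tilde O\Big(\sqrt{\mathbb E[\|\theta\|_0]\,dT}\Big).\tag{2}$$
The two differ when a complex model has small prior probability. If the sparsity is $s$ with probability $s^{-1/2}$ and is one otherwise, then (1) gives $\sqrt{dT}$, whereas (2) gives $s^{1/4}\sqrt{dT}$.

We make two contributions. The first is a lower bound matching (2) for $s\le d^{1/3}$, with a fixed action set and standard Gaussian noise. When the simple model is true, posterior sampling keeps trying actions recommended by the complex model. It spreads these trials so widely that the complex model is never refuted.

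The second is a lower bound matching (2) for $s$ as large as $d$, again with a fixed action set. Here the noise carries side information that has the same conditional law under both models. This information keeps the sampled actions almost orthogonal to the complex model's posterior mean. The algorithm therefore selects experiments on which the two models make nearly identical predictions.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the upper bound. Section 5 reduces lower bounds to a testing problem, which Sections 6 and 7 solve for the two constructions. Section 8 gives a better policy for both.

## 2. Related Literature.

### 2.1. Sparse Linear Bandits.

For a known sparsity level $s$, Abbasi-Yadkori et al. [1] obtain regret $\tilde O(\sqrt{sdT})$, which is optimal up to logarithms [8, Section 24.3]. Hao et al. [5] prove the corresponding Bayesian bound for posterior sampling. With deterministic sparsity, (1) and (2) coincide.

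For unknown sparsity, Jin et al. [7] obtain frequentist regret $\tilde O(s\sqrt{dT})$ against adaptively chosen action sets. Lattimore and Szepesvári [8, Section 23.5] remark that no algorithm attains the known-sparsity rate at all levels at once. Our lower bounds do not come from an obstruction shared by all algorithms, since (1) is attainable on our instances.

### 2.2. Related Results.

The closest construction is that of Marinov and Zimmert [10] for model selection in contextual bandits. They oppose a safe action to a large alternative class that is as hard to detect as to learn. We borrow this outline, but have no contexts with which to conceal the alternative. That very sparse signals can be as hard to detect as to estimate is familiar from regression with nonadaptive designs [6].

Posterior sampling can perform badly under an incorrect prior [4, 9]. Our priors are correct. It can also perform badly because it ignores informative actions that are known to be suboptimal [15]. Every action in our examples is optimal with positive probability.

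Section 7 uses the idea that a little conditioning can tame the covariance of a high-dimensional distribution. This idea comes from pinning lemmas [11, 12] and entropy-efficient decompositions [2]. Our upper bound combines known techniques: the information ratio argument of [14] and sparse exponential weighting [3].

## 3. Problem Formulation.

A random parameter $\theta\in\mathbb R^d$ satisfies $\|\theta\|_2\le1$. In period $t$ the agent sees a compact subset $\mathcal A_t$ of the unit ball, selects $A_t\in\mathcal A_t$, and observes a reward $R_t$. The history $H_t$ contains everything she has seen before selecting $A_t$. Conditioned on $(H_t,A_t,\theta)$, the noise $R_t-\langle\theta,A_t\rangle$ has mean zero and is $\sigma$-sub-Gaussian.

An *instance* specifies the prior, the action sets and the reward laws, and is known to the agent. For a policy $\pi$,
$$\mathrm{BayesRegret}(T,\pi)=\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}\langle\theta,a\rangle-\langle\theta,A_t\rangle\Big].$$
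Posterior sampling, denoted $\pi^{\rm PS}$, draws a parameter from the law of $\theta$ given $H_t$ and selects an optimal action for that parameter.

These are the hypotheses of [13, Proposition 3], with both norm bounds equal to one. They allow the noise law to depend on $\theta$ and on the past. We read (1) in the usual way, with hidden constants that depend only on $\sigma$ and the norm bounds. As is customary for worst-case bounds, our instances depend on $T$.

Logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants.

## 4. An Upper Bound.

**Proposition 1.** *For every instance with $\sigma\ge1$,*
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\le\sigma\sqrt{11\,dT\big(1+\mathbb E[\|\theta\|_0]\log(4d^2T)\big)}.$$

The proof is in the appendix.

The derivation of (1) sketched in [13] inserts the confidence sets of [1] into a regret decomposition. That decomposition requires the confidence bounds to be functions of the history. The radius of these sets depends on $\|\theta\|_0$, so the requirement can fail when the sparsity is random.

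## 5. From Concealed Models to Regret Lower Bounds.

Both constructions are assembled from the following object.

A *module* in $\mathbb R^D$ with safe reward $\Delta>0$ consists of a finite set $\Omega$, unit vectors $a(\omega)$, vectors $\xi(\omega)$, and reward laws. We require $\|\xi(\omega)\|_2^2+\Delta^2\le1$ and
$$\langle\xi(\omega),a(\omega)\rangle>\max\{\Delta,\langle\xi(\omega),a(\omega')\rangle\}\qquad\text{for all }\omega'\ne\omega.\tag{3}$$
The module is either *inactive* or in a state $\omega\in\Omega$. Playing $a(\omega')$ yields mean reward zero in the first case and $\langle\xi(\omega),a(\omega')\rangle$ in the second. The reward law may depend on the module's *record* of earlier actions and rewards.

In each round of the *isolated experiment*, one computes the posterior of $\omega$ from the uniform prior and the record, draws $\omega'$ from it, and plays $a(\omega')$. Let $P_1$ be the law of this experiment when the state is uniform on $\Omega$. Let $P_0$ be the law of the same procedure when the module is inactive. In our examples these laws are mutually absolutely continuous on records of any finite length.

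**Definition 1.** A module is *$n$-concealed* if the laws of the first $n$ rounds under $P_0$ and $P_1$ are within total variation distance $1/20$.

We verify concealment by stopping. Suppose the experiment is stopped by round $n$ with $P_1$-probability at most $\alpha$, and the stopped records satisfy $\mathrm{KL}(P_1\|P_0)\le\beta$. By Pinsker's inequality, the full $n$-round records satisfy
$$\mathrm{TV}(P_1,P_0)\le\alpha+\sqrt{\beta/2}.\tag{4}$$

Given a module, an integer $K$ with $KD+1\le d$, and $\epsilon\in(0,1/2]$, form an instance as follows.

- Place $K$ copies of the module on disjoint coordinates, and reserve one more coordinate vector $e_0$.
- The fixed action set consists of the *safe action* $e_0$ and all actions of all copies.
- With probability $1-\epsilon$, all copies are inactive and $\theta=\theta_0:=\Delta e_0$.
- Otherwise one uniformly chosen copy is in a uniformly chosen state $\omega$, and the others are inactive. Then $\theta=\Delta e_0+\xi(\omega)$, with $\xi(\omega)$ placed in that copy.

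The reward of $e_0$ has mean $\Delta$ and the same law for every $\theta$.

**Proposition 2.** *If the module is $\lceil\epsilon T/K\rceil$-concealed, then this instance satisfies*
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\ge\epsilon\Delta T/40.$$

*Proof.* Put $n=\lceil\epsilon T/K\rceil$, and let $Z_k$ be the likelihood ratio $dP_1/dP_0$ of the first $k$ rounds. Let $E=\{\min_{k\le n}Z_k<1/2\}$. Decomposing $E$ according to the first such $k$ gives $P_1(E)\le P_0(E)/2$. Concealment then implies $P_0(E)\le1/10$.

Condition on $\theta=\theta_0$. Suppose copy $j$ has been played $k_j$ times before period $t$. By (3), posterior sampling selects that copy with probability
$$\frac{(\epsilon/K)Z^{(j)}_{k_j}}{\Lambda_t},\qquad \Lambda_t=1-\epsilon+\frac\epsilon K\sum_iZ^{(i)}_{k_i}.$$
It then performs the next round of that copy's isolated experiment. We may therefore generate $K$ independent experiments from $P_0$ in advance and read their rounds as needed. Since $\Lambda_t$ is a likelihood ratio, it has mean one, and $\mathbb P(\Lambda_t>4)\le1/4$.

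Let $N_j$ be the total number of plays of copy $j$. If $\mathbb P(N_j\ge n)\ge1/4$, then $\mathbb EN_j\ge n/4$. Otherwise, for each $t$, the inequalities $Z^{(j)}_{k_j}\ge1/2$ and $\Lambda_t\le4$ hold together with probability at least
$$1-\tfrac1{10}-\tfrac14-\tfrac14=\tfrac25.$$
On that event the selection probability is at least $\epsilon/(8K)$. In both cases $\mathbb EN_j\ge\epsilon T/(20K)$.

Each such play costs $\Delta$. Sum over $j$ and multiply by $\mathbb P(\theta=\theta_0)\ge1/2$. ∎

## 6. Gaussian Noise.

**Proposition 3.** *Let $2\le s\le d^{1/3}$, $0<\epsilon\le1/2$ and $T\ge sd\log d/\epsilon$. There is an instance with a fixed finite action set and independent $N(0,1)$ noise, in which $\|\theta\|_0=s$ with probability $\epsilon$ and $\|\theta\|_0=1$ otherwise, such that*
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\ge c\sqrt{\epsilon sdT/\log d}.$$

*Proof.* Set
$$m=s-1,\quad M=\Big\lfloor\frac{d-1}m\Big\rfloor,\quad n=\lceil\epsilon T\rceil,\quad\gamma^2=\frac M{10^4\,n\log d},\quad\Delta=\frac{\gamma m}2.$$
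The hypotheses give $d\ge8$, $M\ge\max\{m^2,7\}$, $n/M\ge2\log d$ and $\gamma m\le1/2$.

Use a single copy of a module with $m$ blocks of $M$ coordinates. For $\omega\in\Omega=\{1,\dots,M\}^m$, let
$$a(\omega)=m^{-1/2}\sum_{b=1}^me_{b,\omega_b},\qquad\xi(\omega)=\gamma m\,a(\omega).$$
In state $\omega$, the mean reward of $a(\omega')$ is $\gamma$ times the number of blocks on which $\omega$ and $\omega'$ agree. Thus (3) holds.

We show that the module is $n$-concealed. Work under $P_1$, and let $\mathcal F_k$ be generated by the first $k$ rounds. Write $p_k(b,j)=P_1(\omega_b=j\mid\mathcal F_k)$, and let $N_k(b,j)$ count the rounds up to $k$ in which $\omega'_b=j$. Put $h=\lceil24n/M\rceil\le25n/M$ and define
$$\tau=\inf\{k:\max_{b,j}p_k(b,j)>4/M\},\qquad\kappa=\inf\{k:\max_{b,j}N_k(b,j)\ge h\}.$$

**Step 1: Flat marginals give small counts.** Each $N_{\tau\wedge n}(b,j)$ is stochastically dominated by a binomial variable with mean $4n/M\le h/6$. The Chernoff bound gives
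$$P_1(\kappa\le\tau\wedge n)\le d\,2^{-h}\le d^{-4}.$$

**Step 2: Small counts give flat marginals.** Let $\ell_k(b,j)$ be the log likelihood ratio, against the true state $\omega$, of the state obtained by replacing $\omega_b$ with $j$. Then
$$\ell_k(b,j)=\sum_{l\le k}(g_l\eta_l-g_l^2/2).$$
Here $\eta_l$ is the noise, $|g_l|\le\gamma$, and $g_l=0$ unless round $l$ plays $j$ or $\omega_b$ in block $b$. Hence
$$\sum_{l\le\kappa}g_l^2\le2h\gamma^2\le\frac1{200\log d}.$$
By the exponential maximal inequality, $|\sum_{l\le k}g_l\eta_l|$ reaches $1/4$ for some $k\le\kappa$ with probability at most $2d^{-6}$. So the event
$$G=\{|\ell_k(b,j)|\le1/2\text{ for all }b,j\text{ and }k\le\kappa\wedge n\}$$
has probability at least $1-2d^{-5}$.

On $G$, for $k\le\kappa\wedge n$, the conditional probability of $\omega_b=j$ given $\mathcal F_k$ and the other blocks of $\omega$ is at most $e/M$. Averaging over the other blocks gives
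$$p_k(b,j)\le e/M+P_1(G^c\mid\mathcal F_k)\qquad\text{on }\{k\le\kappa\wedge n\}.$$
By Doob's inequality, the last term ever exceeds $1/M$ with probability at most $2d^{-4}$. Therefore $P_1(\tau\le\kappa\wedge n)\le2d^{-4}$. Together with Step 1, this yields $P_1(\tau\le n)\le3d^{-4}<0.01$.

**Step 3: Flat marginals conceal the module.** In any round up to $\tau$, the reward given the record and the action is a mixture of laws $N(X,1)$, with $0\le X\le1$ and $\mathbb EX\le4\gamma m/M$. Let $X'$ be an independent copy of $X$. The KL divergence of the mixture from $N(0,1)$ is at most its chi-square divergence, which is
$$\mathbb Ee^{XX'}-1\le2(\mathbb EX)^2\le32\gamma^2m^2/M^2.$$
The action has the same conditional law under $P_0$ and $P_1$. The stopped records thus have divergence at most $32m^2/(10^4M\log d)\le0.0016$. By (4), the module is $n$-concealed.

Finally, $m^2M\ge sd/8$ and $n\le2\epsilon T$, so $\Delta\ge c\sqrt{sd/(\epsilon T\log d)}$. Apply Proposition 2. ∎

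With $s=\lfloor d^{1/3}\rfloor$, $\epsilon=s^{-1/2}$ and $T=d^3$, this already contradicts (1) by a factor of $d^{1/12}$, up to logarithms.

## 7. Bounds for General Sparsity Levels.

A dense signal is harder to conceal. Under a nonadaptive design, a chi-square test detects it well before it can be estimated [6]. We therefore need the actions to react to the noise, and we arrange this by steering the posterior from which they are drawn.

### 7.1. The Module.

Let $m\ge2$ be even, and let $\Omega=\{\pm1\}^m\times\{\pm1\}^m$. For $\omega=(u,v)$, put $w_j=u_jv_j$ and
$$\phi=\phi(\omega)=(u,v,w)\in\mathbb R^{3m},\qquad B=\mathrm{diag}(2I_m,\,2I_m,\,-I_m).$$
The $j$th triple contributes $3$, $1$ or $-5$ to $\phi(\omega)^\top B\phi(\omega')$, according to whether $(u_j,v_j)$ and $(u'_j,v'_j)$ differ in zero, one or two places. Thus $\omega'=\omega$ is the unique maximizer, even though $B$ has negative entries. Those entries will let us steer predictions downward.

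Given $n$, set
$$L=36\log(11m)>100,\qquad\gamma=\frac{10^{-3}}{L\sqrt n},\qquad\Delta=\gamma m,$$
$$a(\omega)=\frac{\phi(\omega)}{\sqrt{3m}},\qquad\xi(\omega)=\gamma\sqrt{3m}\,B\phi(\omega).$$
Assume $\Delta\le1/10$. Then $\|\xi\|_2^2+\Delta^2=28\Delta^2\le1$, all mean rewards lie in $[-5\Delta,3\Delta]$, and (3) holds.

Playing $a(\omega')$ in state $\omega$ produces a sign $Y\in\{\pm1\}$ with mean $\gamma\phi(\omega)^\top B\phi(\omega')$. It also produces a *message*, which is a finite list of integers. The reward is
$$R=Y+\zeta\cdot\mathrm{code}(\text{message}),$$
where $\zeta$ is an independent fair sign and $\mathrm{code}$ is a fixed injection into $(0,1/2)$. The reward reveals both $Y$ and the message. It has the required mean, and its noise is $2$-sub-Gaussian.

When the module is inactive, $Y$ is a fair sign. The message is then drawn from the conditional law that it has, for a uniformly distributed state, given the record, the action and $Y$. Messages therefore contribute nothing to the likelihood ratio between $P_1$ and $P_0$.

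### 7.2. The Messages.

A message lists a sequence of *disclosures* about $\omega$. The following quantities are updated after every sign and every disclosure.

- $\nu$ is the posterior of $\omega$ under the uniform prior.
- $\mu$ and $\Sigma$ are the mean and covariance of $\phi$ under $\nu$, and $x=\mu^\top B\mu$.
- $\mathcal P$ is the set of coordinates *pinned* by rule 3 below.
- $\lambda$ is a frozen version of $\mu$. It agrees with $\mu$ outside $\mathcal P$. For $i\in\mathcal P$, $\lambda_i$ is the value that $\mu_i$ had just before $i$ was pinned.
- $z$ is an *anchor* vector, initially zero.

After each sign, apply the first applicable rule, and repeat until none applies.

1. If $\|\lambda-z\|_2^2>L$, set $z$ equal to the current $\lambda$ and disclose $\lfloor\phi^\top Bz\rfloor$.
2. If $\|\Sigma\|_{\rm op}>L$, disclose $\lfloor\langle y,\phi\rangle\rfloor$, where $y$ is a unit top eigenvector of $\Sigma$ selected by a fixed convention.
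3. If $x>L$, pin and disclose the next of $w_1,\dots,w_{m/2}$. If $x<-L$, pin and disclose the next of $u_{m/2+1},\dots,u_m$.

If rule 3 calls for a coordinate and none remains, the module is *exhausted*, and no further disclosures are ever made.

Initially $\mu=0$ and $\Sigma=I$, so no rule applies. The choice of rule is always determined by what has already been observed.

Messages have bounded length. Indeed, rule 3 is used at most $m$ times, and rule 2 shrinks the support of $\nu$. Rule 1 either shrinks the support or leaves $\lambda=z$, in which case it does not apply next.

Two properties hold throughout. At most one coordinate of each triple is pinned, and $\phi^\top Bz$ is confined under $\nu$ to an interval of length one.

### 7.3. Concealment.

**Lemma 1.** *Suppose none of the three rules applies, and let $\phi,\phi'$ be independent draws under $\nu$. Then*
$$\mathbb E(\phi'^\top B\mu)^2\le6L^2,\qquad\mathbb E(\phi^\top B\phi')^2\le7L^2m.$$

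*Proof.* The vector $\mu-\lambda$ is supported on known coordinates. So the standard deviation of $\phi'^\top B\mu$ equals that of
$$\phi'^\top Bz+\phi'^\top B(\lambda-z),$$
which is at most $\frac12+2L$. Its mean is $x$, and $|x|\le L$. This proves the first bound.

For the second, use $\operatorname{tr}\Sigma\le3m$ to obtain
$$\mathbb E(\phi^\top B\phi')^2=\operatorname{tr}(B\Sigma B\Sigma)+2\mu^\top B\Sigma B\mu+x^2\le12Lm+12L^2\le7L^2m.\qquad∎$$

It remains to show that exhaustion is unlikely. Run the isolated experiment under $P_1$ until the end of round $n$ or until exhaustion, whichever comes first.

A *step* is either one disclosure, or one action together with its sign. The number of steps is bounded. The process $\mu$ is a martingale indexed by steps. So is $\lambda$, because a coordinate is frozen before its value is seen.

Write $\delta$ and $\rho$ for the increments of $\mu$ and $\lambda$. They coincide, except that $\rho_i=0$ in the step that pins $i$. Let $N_1,N_2,N_3$ be the expected numbers of uses of the three rules, and let
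$$Q=\mathbb E\sum_{\text{steps}}\|\rho\|_2^2=\mathbb E\|\lambda_{\rm end}\|_2^2.$$
Successive anchors are values of $\lambda$ at stopping times. Orthogonality of martingale increments gives
$$LN_1\le\mathbb E\sum_{\text{rule 1}}\|\lambda-z\|_2^2\le Q,\tag{5}$$
where each summand is evaluated before the anchor is reset.

**Lemma 2.** $Q\le84\cdot10^{-6}\,m$.

*Proof.* Rule 2 lowers the variance of $\langle y,\phi\rangle$ from more than $L$ to at most $1/4$. In such a step the conditional mean of $\|\rho\|_2^2$ is at least $L/2$. Hence $N_2\le2Q/L$.

Let $\nu^{\mathcal P}$ be the uniform law on $\Omega$ conditioned on the pinned values. With $\mathrm{Ent}$ denoting Shannon entropy, define
$$\Phi=\mathrm{KL}(\nu\|\nu^{\mathcal P})+\frac12\sum_{i\in\mathcal P}\lambda_i^2=(2m-|\mathcal P|)\log2-\mathrm{Ent}(\nu)+\frac12\sum_{i\in\mathcal P}\lambda_i^2.$$
Under $\nu^{\mathcal P}$, the unpinned coordinates of $u$ are independent fair signs. By the chain rule and Pinsker's inequality, their squared means under $\nu$ sum to at most $2\,\mathrm{KL}(\nu\|\nu^{\mathcal P})$. The same holds for $v$ and for $w$. Consequently $\|\lambda\|_2^2\le6\Phi$.

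Initially $\Phi=0$. Its conditional expected increase in a step is bounded as follows.

- Pinning $i$ lowers the expected entropy by the entropy of $\phi_i$, which is at most $\log2-\mu_i^2/2$. The increase in $\Phi$ is thus at most zero.
- Rules 1 and 2 disclose variables with at most $11m$ values. The increase is at most $\log(11m)=L/36$.
- A sign with mean $r$ has divergence at most $r^2$ from a fair sign. By Lemma 1, an action and its sign carry at most $7\gamma^2L^2m$ nats of information about $\omega$, and this bounds the increase.

Since $n\gamma^2L^2=10^{-6}$ and $N_1+N_2\le3Q/L$,
$$Q\le6\Big(7\cdot10^{-6}m+\frac{3Q}L\cdot\frac L{36}\Big)=42\cdot10^{-6}m+\frac Q2.\qquad∎$$

**Lemma 3.** $N_3\le66Q$.

*Proof.* Let $b=B_{ii}$ in a step that pins $i$, and let $b=0$ in all other steps. Terms containing $b$ below vanish in those other steps. The increment of $x$ is
$$b+W+\big(\rho^\top B\rho-b\mu_i^2\big),$$
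where
$$W=2\lambda^\top B\rho=2z^\top B\delta+2(\lambda-z)^\top B\rho-2bz_i\delta_i.\tag{6}$$
Here $\mu,\lambda,z$ take their values before the step, so $W$ has conditional mean zero.

The sum of $\mu_i^2$ over pinning steps is at most $\|\lambda_{\rm end}\|_2^2$. Therefore
$$\mathbb E\sum_{\text{steps}}|\rho^\top B\rho-b\mu_i^2|\le4Q.\tag{7}$$

In a step of rule 1, $|z^\top B\delta|\le1$, so $|W|\le2+2\|\lambda-z\|_2^2+2\|\rho\|_2^2$. By (5),
$$\mathbb E\sum_{\text{rule 1}}|W|\le2N_1+4Q.\tag{8}$$

In every other step, $\|\lambda-z\|_2^2\le L$. After each use of rule 1 and until the next, $z^\top B\mu$ is a martingale confined to an interval of length one. Its expected quadratic variation over that stretch is at most $1/4$. Before the first use, $z=0$. In a pinning step, $\delta_i^2$ has conditional mean at most one. Squaring (6) now gives
$$\mathbb E\sum_{\text{other steps}}(b+W)^2\le4N_3+3\big(N_1+16LQ+16N_3\big).\tag{9}$$

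Define $\psi(x)=x^2/(2L)$ for $|x|\le L$, and $\psi(x)=|x|-L/2$ otherwise. This function is nonnegative and $1$-Lipschitz, and
$$\psi(x+r)\le\psi(x)+\psi'(x)r+\frac{r^2}{2L}.$$
Rule 3 ensures that $\psi'(x)b\le-1$ in every pinning step.

Sum the increments of $\psi(x)$, starting from $\psi(0)=0$. Use the Lipschitz bound for the terms in (7) and (8), and the quadratic bound for those in (9). This yields
$$0\le\mathbb E\psi(x_{\rm end})\le-N_3+8Q+2N_1+\frac{3N_1+48LQ+52N_3}{2L}\le-\frac{N_3}2+33Q,$$
where the last inequality uses $N_1\le Q/L$ and $L>100$. ∎

**Proposition 4.** *The module is $n$-concealed.*

*Proof.* Exhaustion requires at least $m/2$ pins. By Lemmas 2 and 3, its $P_1$-probability is at most $2N_3/m<0.012$.

Actions and messages have the same conditional laws under $P_0$ and $P_1$. Given the record and the action $a(\omega')$, the sign has mean zero under $P_0$ and mean $\gamma\phi(\omega')^\top B\mu$ under $P_1$. By Lemma 1, the records stopped at exhaustion have divergence at most $6n\gamma^2L^2=6\cdot10^{-6}$. Apply (4). ∎

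### 7.4. Bayesian Regret Bounds.

**Proposition 5.** *Let $7\le s\le d$, $0<\epsilon\le1/2$ and $T\ge sd/\epsilon$. There is an instance with a fixed finite action set and rewards in $[-2,2]$, in which $s/2\le\|\theta\|_0\le s$ with probability $\epsilon$ and $\|\theta\|_0=1$ otherwise, such that*
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\ge c\,\frac{\sqrt{\epsilon sdT}}{\log s}.$$

*Proof.* Let $m$ be the largest even integer with $3m+1\le s$, so that $m\ge s/6$. Take $K=\lfloor(d-1)/(3m)\rfloor$ copies of the module with $n=\lceil\epsilon T/K\rceil$, and let the safe action pay exactly $\Delta$.

We have $sd/42\le m^2K\le sd\le\epsilon T$ and $n\le2\epsilon T/K$. Hence
$$\frac c{\log s}\sqrt{\frac{sd}{\epsilon T}}\le\Delta=\frac{10^{-3}m}{L\sqrt n}\le\frac1{10}.$$
Apply Propositions 2 and 4. ∎

This determines the worst case for a given distribution of sparsity.

**Proposition 6.** *Let $S$ be a random variable with values in $\{7,\dots,d\}$, and let $T\ge d^3$. Among instances with $\sigma=2$ in which $\|\theta\|_0$ is stochastically dominated by $S$,*
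$$\frac{c\sqrt{\mathbb E[S]\,dT}}{\log^{3/2}d}\le\sup\mathrm{BayesRegret}(T,\pi^{\rm PS})\le C\sqrt{\mathbb E[S]\,dT\log(dT)}.$$
*The lower bound holds with a fixed finite action set.*

*Proof.* The upper bound follows from Proposition 1.

For the lower bound, choose $s$ to maximize $s\,\mathbb P(S\ge s)$, and put $\epsilon=\mathbb P(S\ge s)/2$. Then $s\ge7$ and $\epsilon s\ge7/2$, so $sd/\epsilon\le d^3$. Moreover,
$$\mathbb ES=\sum_{k=1}^d\mathbb P(S\ge k)\le2\epsilon s(1+\log d).$$
The instance of Proposition 5 satisfies the domination condition and gives the bound. ∎

Taking $s=d$, $\epsilon=d^{-1/2}$ and $T=d^3$ in Proposition 5 gives
$$\mathbb E\sqrt{\|\theta\|_0}\le2,\qquad\mathrm{BayesRegret}(T,\pi^{\rm PS})\ge\frac{c\,d^{1/4}}{\log d}\sqrt{dT}.$$
For nonzero parameters this is the largest possible polynomial violation of (1), because $1\le S\le d$ implies $\sqrt{\mathbb ES}\le d^{1/4}\,\mathbb E\sqrt S$.

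## 8. Comparison with Another Policy.

Posterior sampling draws a new parameter in every period. On our instances, repeating each sampled action many times exposes the complex model much sooner.

**Proposition 7.** *For each instance constructed in Propositions 3 and 5, some policy $\pi$ satisfies*
$$\mathrm{BayesRegret}(T,\pi)\le C\Big(\sqrt{\epsilon/s}+\epsilon\sqrt s\Big)\sqrt{dT}\,\log^3(dT)=\tilde O\Big(\mathbb E\sqrt{\|\theta\|_0dT}\Big).$$

*Proof.* We first find $g$ and $q$ such that, for every $\theta\ne\theta_0$, a uniformly drawn action other than $e_0$ has mean at least $g$ in absolute value with probability at least $q$.

In Section 6, take $g=\gamma$ and $q=m/(2M)$. In Section 7, for uniform $\omega'$ the variable $\phi(\omega)^\top B\phi(\omega')$ has second moment $9m$ and fourth moment at most $243m^2$. The Paley–Zygmund inequality permits $g=\gamma\sqrt m$ and $q=1/(4K)$. In both cases $qg^2\ge\Delta^2/(2d)$, and regret in a single period is at most $8\Delta$.

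Draw $r=\lceil q^{-1}\log T\rceil$ such actions independently. Play each $\lceil32g^{-2}\log(2rT)\rceil$ times, stopping if the horizon is reached. If all sample means are below $g/2$ in absolute value, play $e_0$ thereafter. Otherwise follow posterior sampling for the prior conditioned on $\theta\ne\theta_0$.

By the sub-Gaussian tail bound and the choice of $r$, the test misjudges whether $\theta=\theta_0$ with probability at most $2/T$. The test and its errors together cost at most
$$C\,\frac d\Delta\log^2(dT)\le C\sqrt{\epsilon dT/s}\,\log^3(dT).$$
Conditioned on $\theta\ne\theta_0$ and on the test history, Proposition 1 bounds the regret of the posterior sampling phase by $C\sqrt{sdT\log(dT)}$. This case has probability $\epsilon$. ∎

## 9. Conclusion.

The sparse regret bound of [13] must have its expectation inside the square root. With that correction it is tight up to logarithmic factors, already for fixed finite action sets. A complex model with prior probability $\epsilon$ can cost posterior sampling a fraction $\sqrt\epsilon$ of that model's worst-case regret, where (1) charges only a fraction $\epsilon$.

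For sparsity above $d^{1/3}$, our matching lower bound uses noise whose law depends on the parameter and the past, as the hypotheses of [13] permit. We have not determined the exact rate in that range under independent Gaussian noise.

## Appendix. Proof of Proposition 1.

Let $A_t^*$ be the optimal action, $\bar\theta_t=\mathbb E[\theta\mid H_t]$ and $G_t=\mathbb E[A_tA_t^\top\mid H_t]$. Given $H_t$, the action $A_t$ is independent of $\theta$ and has the law of $A_t^*$. The expected regret in period $t$ is therefore
$$\mathbb E\langle\theta-\bar\theta_t,A_t^*\rangle\le\mathbb E\big[\|\theta-\bar\theta_t\|_{G_t}\|A_t^*\|_{G_t^+}\big]\le\sqrt{d\,\mathbb E\langle\theta-\bar\theta_t,A_t\rangle^2},$$
where $G_t^+$ is the pseudoinverse. Conditional means minimize squared error. So for any estimates $\hat\theta_t$ determined by $H_t$,
$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\le\Big(dT\sum_{t=1}^T\mathbb E\langle\theta-\hat\theta_t,A_t\rangle^2\Big)^{1/2}.\tag{10}$$

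Let $\mathcal U$ be the set of points of $(dT)^{-1}\mathbb Z^d$ in the unit ball. At most $(2d^2T)^k$ of them have exactly $k$ nonzero coordinates. The probability distribution $p(u)\propto(4d^2T)^{-\|u\|_0}$ on $\mathcal U$ thus has normalizing constant at most two. Rounding $\theta$ toward zero gives $\theta^\circ\in\mathcal U$ with
$$\|\theta-\theta^\circ\|_2\le1/T,\qquad\log\frac1{p(\theta^\circ)}\le\log2+\|\theta\|_0\log(4d^2T).$$

Define weights
$$v_t(u)=p(u)\exp\Big(-\frac1{4\sigma^2}\sum_{k<t}\big[(R_k-\langle u,A_k\rangle)^2-(R_k-\langle\theta,A_k\rangle)^2\big]\Big),$$
with total $V_t$. The normalized weights depend only on $H_t$. Let $\hat\theta_t$ be their mean.

Put $g=\langle u-\theta,A_t\rangle\in[-2,2]$. Sub-Gaussianity gives
$$\mathbb E\Big[\frac{v_{t+1}(u)}{v_t(u)}\,\Big|\,H_t,A_t,\theta\Big]\le e^{-g^2/(8\sigma^2)}\le1-\frac{g^2}{11\sigma^2}.$$
Average over $u$, apply Jensen's inequality, and sum over $t$ to obtain
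$$\mathbb E\log V_{T+1}\le-\frac1{11\sigma^2}\sum_{t=1}^T\mathbb E\langle\hat\theta_t-\theta,A_t\rangle^2.$$
Because the noise has conditional mean zero, we also have
$$\mathbb E\log V_{T+1}\ge\mathbb E\log v_{T+1}(\theta^\circ)\ge\mathbb E\log p(\theta^\circ)-\tfrac14.$$
The sum in (10) is therefore at most $11\sigma^2\big(1+\mathbb E[\|\theta\|_0]\log(4d^2T)\big)$. ∎
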